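\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Iterated weighted Tikhonov regularization\\
with a linear constraint or a regularization operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonstationary iterated weighted Tikhonov method changes, at every step,
both the regularization parameter $\alpha_n$ and the exponent $r_n$ of the
data weight. Its known analysis uses the fact that the steps commute. This
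property is lost when the iterates are confined to a closed subspace, or when
the penalty contains a regularization operator with bounded inverse. We show
that the convergence criterion of the standard form remains valid in both
settings, for all compact operators, if the exponents are monotone or the
parameters decay at least geometrically. In general it does not. For constant
$\alpha_n$, and for $\alpha_n=\exp(-n^\theta)$ with $0<\theta<1$, we construct
a problem and a bounded sequence of exponents for which the iteration fails
to converge with exact data. For perturbed data, a subspace constraint can
destroy the optimal order whenever $\liminf r_n>1$, and every H\"older rate
whenever $r_n\to\infty$, however the iteration is stopped. A constant exponent
$r\le1$, with suitable parameters, keeps the optimal order for smoothness up
to $(r+1)/2$.
\end{abstract}

%-------------------------------------------------------------
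\section{Introduction}
%-------------------------------------------------------------
Let $K:\X\to\Y$ be a compact linear operator between real Hilbert spaces,
scaled so that $\|K\|\le1$. If its range has infinite dimension, the equation
\begin{equation}\label{eq:Kxy}
Kx=y
\end{equation}
is ill-posed, and regularization is needed to recover a solution $x^\dag$ from
data $y^\delta$ with $\|y^\delta-y\|\le\delta$; see \cite{EHN}.

Two fractional variants of Tikhonov regularization were introduced in
\cite{KR} and \cite{HR} and compared in \cite{GKRR}. The variant in \cite{HR}
measures the residual in the seminorm induced by $(KK^*)^{(r-1)/2}$, so that
$r=1$ is the classical case. Bianchi, Buccini, Donatelli and Serra-Capizzano
\cite{BBDS} combined it with the iterative scheme of \cite{BS,HG}. Their
nonstationary iterated weighted Tikhonov method (NSIWT) is
\begin{equation}\label{eq:nsiwt}
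x_n=\operatorname*{argmin}_{x\in\X}
\big\{\|Kx-y\|_{W_n}^2+\alpha_n\|x-x_{n-1}\|^2\big\},
\qquad W_n=(KK^*)^{\frac{r_n-1}{2}},
\end{equation}
with $x_0=0$. They proved that a large exponent raises the saturation level.
They also gave a convergence criterion \cite[Section 6]{BBDS}, which can be
restated as follows: \eqref{eq:nsiwt} converges for every $K$ and every
attainable $y$ if and only if
\begin{equation}\label{eq:C}
\sum_{n=1}^\infty\frac{\sigma^{r_n+1}}{\alpha_n}=\infty
\qquad\text{for every }\sigma\in(0,1].
\end{equation}

It is common to add a-priori information to a problem like \eqref{eq:nsiwt}.
One may minimize over a closed subspace $V$, which describes for instance a
known support, or use a penalty $\|L(x-x_{n-1})\|^2$. With a constant exponent,
all the steps are still functions of a single operator. With a variable
exponent they need not even commute. We therefore ask:
\emph{does the theory of NSIWT survive the addition of correct a-priori
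information?}

Put $\beta_n=\sum_{k\le n}\alpha_k^{-1}$. Our answer has three parts.
\begin{enumerate}
\item Condition \eqref{eq:C} still implies convergence, for every $K$, every
$V$ and every $L$ with bounded inverse, if $\{r_n\}$ is monotone or if
$\alpha_n\beta_n$ is bounded (Theorem~\ref{thm:conv}). The second case
includes geometric parameters with exponents in any order.
\item Suppose that $\beta_n\to\infty$ and that $\alpha_n\beta_n$ eventually
exceeds a positive power of $\log\beta_n$. Then \eqref{eq:C} is not sufficient
(Theorem~\ref{thm:div}). In our example the data are exact, $x^\dag$ is a
finite combination of singular vectors, and the exponents stay in a prescribed
interval. Yet the relative error never drops below $1-\varepsilon$. For
$\alpha_n=\exp(-n^\theta)$, the threshold between the two behaviours is
exactly $\theta=1$.
\item Under a subspace constraint, large exponents can be harmful. For
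constant $r$ and smoothness $\nu\le(r+1)/2$, suitable parameters give the
optimal rate $\delta^{\nu/(\nu+1)}$ if $r\le1$. If $r>1$ they give
$\delta^{2\nu/(2\nu+r+1)}$, and this exponent is sharp. If $r_n\to\infty$,
there is a problem with an infinitely smooth solution for which no stopping
rule gives a H\"older rate (Proposition~\ref{prop:upper} and
Theorem~\ref{thm:lower}).
\end{enumerate}

Iterated Tikhonov methods with general penalties have been analyzed for a
fixed data term \cite{BDR,JZ}, and for seminorms that are functions of $K^*K$
\cite{BD}. We know of no earlier analysis of noncommuting steps caused by a
variable exponent. The closest results belong to operator theory. Products of
a decreasing sequence of positive contractions converge strongly \cite{AMO};
this covers the case in which both $\{r_n\}$ and $\{\alpha_n\}$ are
nonincreasing. Products of finitely many orthogonal projectors, taken in an
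irregular order, may diverge \cite{P,KM,KP}. From these last papers we borrow
the idea of driving a vector along an orthonormal sequence by means of glued
finite-dimensional blocks. Their examples are free to choose the operators and
the time spent on each one. Here all the steps come from powers of one compact
operator, and $\{\alpha_n\}$ is given in advance.

Section~\ref{sec:prel} defines the iteration. Section~\ref{sec:conv} contains
the convergence results and Section~\ref{sec:div} the counterexample.
Section~\ref{sec:sat} deals with rates and saturation. A lemma on projectors
is proved in Appendix~A.

%-------------------------------------------------------------
\section{Preliminaries}\label{sec:prel}
%-------------------------------------------------------------
Let $A=(K^*K)^{1/2}$ and let $K=UA$ be the polar decomposition. The source
sets are
\[
\X_{\nu,\rho}=\{A^\nu\omega:\|\omega\|\le\rho\},\qquad
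\X_\nu=\bigcup_{\rho>0}\X_{\nu,\rho}.
\]
Given $\alpha_n>0$ and $r_n\ge0$, we write
\[
p_n=r_n+1,\qquad g_n(\sigma)=\frac{\sigma^{p_n}}{\alpha_n},\qquad
G_n=\sum_{k=1}^n g_k,\qquad \beta_n=G_n(1).
\]
Thus \eqref{eq:C} says that $G_n(\sigma)\to\infty$ for $0<\sigma\le1$. For
bounded exponents it is equivalent to $\beta_n\to\infty$.

The a-priori information is a linear subspace $\V\subset\X$ that is a Hilbert
space under a norm with $\|x\|\le c_0\|x\|_\V$. Norms and inner products
without subscript are those of $\X$ or $\Y$. Let $J:\V\to\X$ be the inclusion.
The two main examples are the following.
\begin{itemize}
\item \emph{Linear constraint:} $\V=V$ is a closed subspace with the norm of
$\X$. Then $J^*=P$, the orthogonal projector onto $V$.
\item \emph{Regularization operator:} $\V=\mathcal D(L)$ and
$\|x\|_\V=\|Lx\|$, where $L$ is closed, densely defined and bounded below.
Then $J^*=(L^*L)^{-1}$.
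\end{itemize}
We assume $y\in K\V$, and denote by $x^\dag$ the solution of \eqref{eq:Kxy}
in $\V$ of least $\V$-norm.

\begin{definition}\label{def:it}
Let $C_n=J^*g_n(A)J$. The \emph{NSIWT method on $\V$} is given by
$x_0^\delta=0$ and
\begin{equation}\label{eq:it}
(I+C_n)x_n^\delta=x_{n-1}^\delta+\alpha_n^{-1}J^*A^{r_n}U^*y^\delta .
\end{equation}
For exact data we write $x_n$ and $e_n=x^\dag-x_n$.
\end{definition}

Equation \eqref{eq:it} is the normal equation for the minimization of
\[
\|Kx-y^\delta\|_{W_n}^2+\alpha_n\|x-x_{n-1}^\delta\|_\V^2
\qquad\text{over }x\in\V,
\]
and it makes sense even if $\|y^\delta\|_{W_n}$ is infinite.

\begin{remark}
The weights are those of \eqref{eq:nsiwt}. Building them from $KJ$ instead of
$K$ would restore commutativity, but this is a different method when
$r_n\ne1$. It needs fractional powers of $KJJ^*K^*$, which in general cannot
be obtained from a fast diagonalization of $K$.
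\end{remark}

The operators $C_n$ are self-adjoint and nonnegative on $\V$, and
\begin{equation}\label{eq:err}
(I+C_n)e_n=e_{n-1},\qquad e_0=x^\dag .
\end{equation}
They vanish on $\mathcal N=N(K)\cap\V$, so every $e_n$ is $\V$-orthogonal to
$\mathcal N$. Set $d_n=\langle g_n(A)e_n,e_n\rangle$. By \eqref{eq:err},
$\|e_{n-1}\|_\V^2\ge\|e_n\|_\V^2+2d_n$. Hence
\begin{equation}\label{eq:energy}
\|e_n\|_\V\text{ is nonincreasing},\qquad
D_m:=\sum_{k>m}d_k\to0\quad\text{as }m\to\infty .
\end{equation}

%-------------------------------------------------------------
\section{Nonstationary iteration with a-priori information}\label{sec:conv}
%-------------------------------------------------------------
\subsection{Convergence analysis}
We begin with a criterion that does not use commutativity. Its proof follows
the pattern of the convergence proof for Landweber iteration in \cite{HNS}.

\begin{lemma}\label{lem:crit}
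If \eqref{eq:C} holds and
$\liminf_{l}\langle G_l(A)e_l,e_l\rangle<\infty$, then $\|e_n\|_\V\to0$.
\end{lemma}
\begin{proof}
Let $l$ run through a subsequence on which
$\langle G_l(A)e_l,e_l\rangle\le c$. For $0<s\le1$, splitting the spectrum of
$A$ at $s$ gives
\[
\|Ke_l\|^2\le s^2c_0^2\|e_0\|_\V^2+c/G_l(s).
\]
Hence $Ke_l\to0$. Every weak cluster point of $\{e_l\}$ in $\V$ thus lies in
$\mathcal N$ and is orthogonal to $\mathcal N$, so $e_l\rightharpoonup0$.
For $m<l$, equation \eqref{eq:err} and the Cauchy--Schwarz inequality give
\[
\|e_l\|_\V^2=\langle e_m,e_l\rangle_\V
-\sum_{k=m+1}^l\langle g_k(A)e_k,e_l\rangle
\le\langle e_m,e_l\rangle_\V+\sqrt{cD_m}.
\]
Let $l\to\infty$, then $m\to\infty$, and use \eqref{eq:energy}.
\end{proof}

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:C} and one of the following conditions:
\begin{itemize}
\item[(a)] $\{r_n\}$ is nonincreasing;
\item[(b)] $\{r_n\}$ is nondecreasing;
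\item[(c)] $\sup_n\alpha_n\beta_n<\infty$;
\item[(d)] $\V=\X$, with an equivalent norm.
\end{itemize}
Then $\|x^\dag-x_n\|_\V\to0$ for every $y\in K\V$.
\end{theorem}
\begin{proof}
(a) On $[0,1]$ we have $G_l\le\alpha_l\beta_l\,g_l$, so
$\langle G_l(A)e_l,e_l\rangle\le\alpha_l\beta_l\,d_l$. Since
$\beta_l\to\infty$, the series $\sum_l(\alpha_l\beta_l)^{-1}$ diverges by the
Abel--Dini theorem. As $\sum_ld_l<\infty$, we get
$\liminf_l\alpha_l\beta_l\,d_l=0$, and Lemma~\ref{lem:crit} applies.

(b), (c) For large $l$, define $s_l\in(0,1]$ by $G_l(s_l)=1$, and put
$\theta_l=g_l(s_l)\in(0,1]$. By \eqref{eq:C}, $s_l$ decreases to $0$. For large
$m$ and $n>m$,
\[
1=G_m(s_n)+\sum_{l=m+1}^ng_l(s_n)\le G_m(s_n)+\sum_{l=m+1}^n\theta_l .
\]
Letting $n\to\infty$ shows that $\sum_{l>m}\theta_l\ge1$ for all large $m$.
Therefore $\sum_l\theta_l=\infty$ and $\liminf_ld_l/\theta_l=0$.

Let $c_1=0$ in case (b) and $c_1=\sup_n\alpha_n\beta_n$ in case (c). We claim
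that
\begin{equation}\label{eq:dom}
G_l(\sigma)\le1+(\theta_l^{-1}+c_1)\,g_l(\sigma),\qquad0\le\sigma\le1 .
\end{equation}
This is clear for $\sigma\le s_l$. Let $\sigma>s_l$ and $k\le l$. If
$r_k\le r_l$, then
\[
g_k(\sigma)\le g_k(s_l)(\sigma/s_l)^{p_l}=g_k(s_l)\,g_l(\sigma)/\theta_l ,
\]
and these terms add up to at most $g_l(\sigma)/\theta_l$. If $r_k>r_l$, which
cannot happen in case (b), then
$g_k(\sigma)\le\alpha_l\alpha_k^{-1}g_l(\sigma)$. These terms add up to at
most $c_1g_l(\sigma)$. This proves \eqref{eq:dom}. It follows that
\[
\langle G_l(A)e_l,e_l\rangle\le c_0^2\|e_0\|_\V^2+(1+c_1)\,d_l/\theta_l ,
\]
and Lemma~\ref{lem:crit} applies again.

(d) Define $\xi_k\in\X$ by $\langle\xi_k,z\rangle=\langle e_k,z\rangle_\V$
for all $z$. The $\xi_k$ are bounded and orthogonal to $N(K)$, and
$\xi_{k-1}-\xi_k=g_k(A)e_k$. Fix $m$ and $s\in(0,1]$, and let $Q_s$ be the
spectral projector of $A$ for $[0,s)$. Let $n$ be the first index with
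$\sum_{k=m+1}^ng_k(s)\ge1$. Since
\[
\sum_{k=m+1}^ng_k(s)\|(I-Q_s)e_k\|^2\le D_m,
\]
there is $l\in(m,n]$ with $\|(I-Q_s)e_l\|^2\le D_m$. Now
\[
\|e_l\|_\V^2=\langle\xi_l,(I-Q_s)e_l\rangle+\langle Q_s\xi_m,e_l\rangle
-\sum_{k=m+1}^l\langle g_k(A)e_k,Q_se_l\rangle .
\]
The summand with $k=l$ is nonnegative and can be dropped. The other summands
contribute at most $\sqrt{D_m}\,\|e_l\|$, by the Cauchy--Schwarz inequality
and because $\sum_{m<k<l}g_k(s)<1$. Hence
\[
\lim_k\|e_k\|_\V^2\le c\big(\sqrt{D_m}+\|Q_s\xi_m\|\big),
\]
with $c$ independent of $m$ and $s$. Let $s\to0$ and then $m\to\infty$.
\end{proof}

Condition (c) holds if $\alpha_{n+1}\le q\alpha_n$ for some $q<1$. It is
equivalent to $\alpha_n^{-1}\ge c\beta_{n-1}$ for some $c>0$, which is the
reverse of the inequality used for convergence rates in \cite{HG}. Geometric
sequences satisfy both inequalities.

\subsection{Analysis of convergence for perturbed data}
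\begin{corollary}
Under the assumptions of Theorem~\ref{thm:conv}, let $n(\delta)\to\infty$ and
$\delta\beta_{n(\delta)}\to0$ as $\delta\to0$. Then
$\|x^\dag-x_{n(\delta)}^\delta\|_\V\to0$.
\end{corollary}
\begin{proof}
We have $\|(I+C_n)^{-1}\|\le1$ and $\|J^*A^{r_n}U^*\|\le c_0$. Induction in
\eqref{eq:it} gives $\|x_n^\delta-x_n\|_\V\le c_0\delta\beta_n$.
\end{proof}

%-------------------------------------------------------------
\section{Divergence for subgeometric parameters}\label{sec:div}
%-------------------------------------------------------------
We now show that \eqref{eq:C} alone is not enough. The building block is a
product of few projectors that turns a vector through a right angle with
almost no loss of norm. A qualitative statement of this kind is central in
\cite{P,KM,KP}. We need explicit bounds, which are proved in the appendix.

\begin{lemma}\label{lem:proj}
Let $k\ge1$, $N=2^k$ and $m=2k+1$. There are a finite-dimensional real Hilbert
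space $E$, orthonormal vectors $f,f'\in E$, orthogonal projectors
$\Pi_1,\dots,\Pi_m$ on $E$, and a word $(i_1,\dots,i_w)$ of length
$w\le64N^{13}$, such that
\[
\|\Pi_{i_w}\cdots\Pi_{i_1}f-f'\|\le5/N .
\]
\end{lemma}

\begin{theorem}\label{thm:div}
Suppose that $\beta_n\to\infty$ and that, for some $\eta>0$,
\begin{equation}\label{eq:slow}
\alpha_n\beta_n\ge(\log\beta_n)^\eta\qquad\text{for all large }n .
\end{equation}
Let $\mathcal I\subset(0,\infty)$ be a nonempty bounded open interval and let
$\varepsilon\in(0,1)$. There are exponents $r_n\in\mathcal I$, an injective
compact operator $K$ with $\|K\|\le1$, a closed subspace $V$, and a unit vector
$x^\dag\in V$ that is a finite combination of singular vectors of $K$, such
that the method on $V$ with exact data satisfies
\[
\|x^\dag-x_n\|\ge1-\varepsilon\qquad\text{for all }n .
\]
The same inequality holds for the method on $\mathcal D(L)$, for a suitable
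positive self-adjoint operator $L$ with bounded inverse and
$V\subset\mathcal D(L)$.
\end{theorem}

These parameters satisfy \eqref{eq:C}, so the iteration converges to $x^\dag$
when the a-priori information is ignored. When it is used, no stopping rule
gives a regularization method, since $y^\delta=y$ is admissible for all
$\delta$.

The idea is to pass the error through infinitely many copies of
Lemma~\ref{lem:proj}, each projector being switched on by its own exponent.
A block must remain inactive while its neighbours work, so we alternate two
types. The first has moderately small singular values and is activated by
long runs at a high exponent. The second has very small singular values and
is activated by short runs at a low exponent. Condition \eqref{eq:slow} is
what makes short runs available.

\begin{proof}
Choose $a<b$ with $a-1,\,b-1\in\mathcal I$, and put
\[
\lambda=1+\frac{b-a}{8a},\qquad\mu_j=\lambda^j,\qquad T_j=e^{\mu_j}.
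\]
We use indices $j\ge j_0$, where $j_0$ is so large that all the inequalities
stated below hold. The constants in $O(\cdot)$ do not depend on $j_0$.

\medskip\noindent\emph{Step 1: the blocks.}
The blocks are labelled $\iota=(j,1),(j,2)$ in lexicographic order, and
$\iota^+$ is the successor of $\iota$. Each block is a copy $E_\iota$ of the
space in Lemma~\ref{lem:proj}, with $k=\lceil2\log_2j\rceil$. Thus
\[
N\ge j^2,\qquad m=O(\log j),\qquad w=O(j^{26}).
\]
Identify the vector $f'$ of $E_\iota$ with the vector $f$ of $E_{\iota^+}$,
and make everything else orthogonal. This gives a Hilbert space
\[
\Z=\overline{\operatorname{span}}\{f_\iota\}\oplus
\bigoplus_\iota\big(E_\iota\ominus
\operatorname{span}\{f_\iota,f_{\iota^+}\}\big)
\]
in which $\{f_\iota\}$ is orthonormal. Distinct blocks are orthogonal unless
they are consecutive. Let $Q_{\iota,i}$ be the orthogonal projector in $\Z$
onto the subspace $N(\Pi_i)$ of $E_\iota$. Then $I-Q_{\iota,i}$ agrees with
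$\Pi_i$ on $E_\iota$.

\medskip\noindent\emph{Step 2: weights and exponents.}
We attach three numbers to each block:
\[
\begin{array}{c|ccc}
\iota&q&H&\tau\\\hline
(j,1)&b&j^{3/4}&T_j\exp(\sqrt j)\\[2pt]
(j,2)&a&\mu_j/(2a)&T_j\exp(-j^{7/8})
\end{array}
\]
Let $\psi(u)=-u+u^2/(4\sqrt j)$. For $i=1,\dots,m$, its tangent line at
$u_i=i\sqrt j/m$ is
\[
\psi_i(u)=\psi(u)-\frac{(u-u_i)^2}{4\sqrt j}.
\]
It has slope in $[-1,-\frac12]$, and $\psi_i(0)\le0$. Define
$c_{\iota,i}$, $\sigma_{\iota,i}$ and $q_{\iota,i}$ by
\[
\varphi_{\iota,i}(p):=\tau^{-1}\exp\psi_i\big(H(p-q)\big)
=c_{\iota,i}\,\sigma_{\iota,i}^{\,p},
\qquad q_{\iota,i}=q+u_i/H .
\]
Then $\sigma_{\iota,i}\le e^{-H/2}$. Also $q_{\iota,i}-1\in\mathcal I$,
because $\sqrt j/H\to0$. The bounds on $\psi_i$ give
\begin{equation}\label{eq:phi1}
\varphi_{\iota,i}(p)\le
\begin{cases}
\tau^{-1}e^{-H(p-q)/2},&p\ge q,\\
\tau^{-1}e^{H(q-p)},&p\le q .
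\end{cases}
\end{equation}
At the exponent $q_{\iota,i}$ the $i$-th weight dominates the others:
\begin{equation}\label{eq:phi2}
\begin{gathered}
\tau^{-1}e^{-\sqrt j}\le\varphi_{\iota,i}(q_{\iota,i})\le\tau^{-1},\\
\varphi_{\iota,i'}(q_{\iota,i})\le
e^{-\sqrt j/(4m^2)}\,\varphi_{\iota,i}(q_{\iota,i})\qquad(i'\ne i).
\end{gathered}
\end{equation}
Taking $p=0$ in \eqref{eq:phi1} gives
$c_{\iota,i}\le\exp(-\mu_j/2+j^{7/8})$, so
$\sum_{i=1}^mc_{\iota,i}\le\frac12$.

\medskip\noindent\emph{Step 3: the operator and the subspace.}
Let $\Omega_\iota$ be the orthogonal projector onto $E_\iota$ minus
$\frac12\langle\cdot,f_\iota\rangle f_\iota
+\frac12\langle\cdot,f_{\iota^+}\rangle f_{\iota^+}$. For the first block we
omit the term with $f_\iota$. Then $\sum_\iota\Omega_\iota=I$ strongly, and
$\Omega_\iota\ge\frac12$ on $E_\iota$. Put
\[
B_{\iota,i}=c_{\iota,i}Q_{\iota,i}\quad(1\le i\le m),\qquad
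B_{\iota,0}=\Omega_\iota-\sum_{i=1}^mB_{\iota,i},\qquad
\sigma_{\iota,0}=T_{j+2}^{-1}.
\]
The operators $B_{\iota,i}$, $0\le i\le m$, are nonnegative. They vanish on
$E_\iota^\perp$ and sum to $I$.

We use their Naimark dilation. Let $\X=\Y$ be the orthogonal sum of one copy
of $E_\iota$ for each pair $(\iota,i)$, $0\le i\le m$. Let $K$ act on that
copy as multiplication by $\sigma_{\iota,i}$. Since $\sigma_{\iota,i}\to0$ as
$j\to\infty$, $K$ is compact. It is positive and injective, with $\|K\|\le1$.
The map $z\mapsto(B_{\iota,i}^{1/2}z)_{\iota,i}$ is an isometry of $\Z$ into
$\X$. Let $V$ be its range, and identify $V$ with $\Z$. Then
\begin{equation}\label{eq:Cn}
C_n=\alpha_n^{-1}\sum_{\iota,i}\sigma_{\iota,i}^{\,p_n}B_{\iota,i}.
\end{equation}
We take $x^\dag=f_{(j_0,1)}$. Its only nonzero components in $\X$ belong to
the first block, so it is a finite combination of singular vectors.

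\medskip\noindent\emph{Step 4: the sequence of exponents.}
The \emph{duration} of a set of steps is the sum of $\alpha_n^{-1}$ over that
set. For $j=j_0,j_0+1,\dots$ we carry out three periods in turn.
\begin{itemize}
\item \emph{Wait $j$.} Use $p_n=b$ until $\beta_n\ge T_j$ for the first time.
\item \emph{Block $(j,1)$, then block $(j,2)$.} Read the word of the block
$\iota$ starting from $i_1$. For a letter $i$, use $p_n=q_{\iota,i}$ until the
duration of this run, multiplied by $\varphi_{\iota,i}(q_{\iota,i})$, reaches
$\Lambda=j^{28}$.
\end{itemize}
By \eqref{eq:slow}, $\beta_n\le2\beta_{n-1}$ for large $n$. Hence wait $j$
ends with $\beta_n\le2T_j$. Moreover, if
$T_j\le\beta_{n-1}\le T_je^{3\sqrt j}$, then
\[
\alpha_n^{-1}\le2T_je^{3\sqrt j}\lambda^{-\eta j}\le T_j\exp(-j^{7/8}),
\]
which is at most $\tau$ for both blocks. As long as this holds,
\eqref{eq:phi2} shows that
\begin{equation}\label{eq:run}
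\Lambda\le\varphi_{\iota,i}(q_{\iota,i})\cdot(\text{duration of the run})
\le\Lambda+1
\end{equation}
for each completed run; the upper bound also holds for an incomplete one. The
duration of a block is then at most
\begin{equation}\label{eq:dur}
2w\Lambda\tau e^{\sqrt j}\le\tau e^{3\sqrt j/2}.
\end{equation}
By induction on the steps, we have
\begin{equation}\label{eq:time}
\beta_n\le T_je^{3\sqrt j}<T_{j+1}
\end{equation}
throughout both blocks. So \eqref{eq:run} and \eqref{eq:dur} always hold.

\medskip\noindent\emph{Step 5: comparison with an ideal trajectory.}
Put $\tilde e_0=x^\dag$, and $\tilde e_n=f_{(j,1)}$ during wait $j$. During
block $\iota$, start afresh from $f_\iota$. At a step with letter $i$, apply
\[
\big(I+\alpha_n^{-1}\varphi_{\iota,i}(q_{\iota,i})Q_{\iota,i}\big)^{-1};
\]
that is, keep only the term $(\iota,i)$ of \eqref{eq:Cn}. The resulting
vectors $\tilde e_n$ lie in $E_\iota$. By \eqref{eq:run}, a run differs from
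$I-Q_{\iota,i}$ by at most $1/\Lambda$ in norm. The block therefore ends within
\[
5/N+w/\Lambda=O(j^{-2})
\]
of $f_{\iota^+}$. As all its steps are contractions,
$1-O(j^{-2})\le\|\tilde e_n\|\le1$.

Let $\Delta_n=(I+C_n)\tilde e_n-\tilde e_{n-1}$. By \eqref{eq:err},
\begin{equation}\label{eq:defect}
\|\tilde e_n-e_n\|_\V\le\sum_{k\le n}\|\Delta_k\|_\V .
\end{equation}
The vector $\Delta_n$ consists of the omitted terms of \eqref{eq:Cn} applied
to $\tilde e_n$, together with a jump of size $O(j^{-2})$ just after each
block. During a block, only its own terms and those of its two neighbours can
act on $\tilde e_n$. During wait $j$, only the terms of $(j-1,2)$ and $(j,1)$
can act. We bound the total contribution of all these terms.
\begin{itemize}
\item[(i)] \emph{Terms with $i\ge1$, during their own block.} By
\eqref{eq:phi2} and \eqref{eq:run}, the omitted ones contribute at most
$2mw\Lambda\exp(-\sqrt j/(4m^2))$.

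\item[(ii)] \emph{Terms of $(j,1)$ with $i\ge1$, during other periods.} Wait
$j$ has exponent $b$ and duration at most $2T_j$. By \eqref{eq:phi1} it
contributes at most $2me^{-\sqrt j}$. Blocks $(j-1,2)$ and $(j,2)$ have
exponents at least $a$. By \eqref{eq:dur}, each has duration at most
$T_j\exp(-j^{7/8}+2\sqrt j)$. Together they contribute at most
\[
2m\exp\big((b-a)j^{3/4}-j^{7/8}+2\sqrt j\big).
\]

\item[(iii)] \emph{Terms of $(j,2)$ with $i\ge1$, during other periods.} The
periods concerned are block $(j,1)$, wait $j+1$ and block $(j+1,1)$. Their
exponents are at least $b$, and their total duration is at most
$T_{j+1}e^{3\sqrt{j+1}}$ by \eqref{eq:time}. By \eqref{eq:phi1} they
contribute at most
\begin{align*}
m\exp\Big(\mu_{j+1}+3\sqrt{j+1}-\mu_j&+j^{7/8}-\frac{b-a}{4a}\mu_j\Big)\\
&=m\exp\Big(-\frac{b-a}{8a}\mu_j+O(j)\Big).
\end{align*}

\item[(iv)] \emph{The term with $i=0$ of $(j,1)$ or $(j,2)$.} It acts only
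while $\beta_n\le T_{j+1}e^{3\sqrt{j+1}}$. Since $p_n\ge1$, it contributes at
most $T_{j+1}e^{3\sqrt{j+1}}/T_{j+2}$.
\end{itemize}
Each of these quantities is $O(j^{-2})$. Summing over $j\ge j_0$ in
\eqref{eq:defect}, we obtain $\|e_n\|\ge1-O(1/j_0)$ for all $n$. This proves
the first assertion.

\medskip\noindent\emph{Step 6: a regularization operator.}
Let $\Theta$ act on $\X$ as multiplication by $T_{j+2}^{-1}$ on all the copies
of $E_{(j,1)}$ and $E_{(j,2)}$. It commutes with $K$. The operator
$M=P+\Theta^2$ is positive and injective, and $\|M\|\le2$. Put $L=M^{-1/2}$.
From $P\le M$ and $\Theta^2\le M$ we get
\[
\|Lz\|\le\|z\|\quad(z\in V),\qquad\|L\Theta x\|\le\|x\|\quad(x\in\X).
\]
On $\V=\mathcal D(L)$ we have $C_n=(P+\Theta^2)g_n(K)$. Keep the same $r_n$,
$x^\dag$ and $\tilde e_n$. The new defect is
$\Delta_n+\Theta^2g_n(K)\tilde e_n$, and its $\V$-norm is at most
\[
\|\Delta_n\|+\alpha_n^{-1}\|\Theta\tilde e_n\|.
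\]
The components of $\tilde e_n$ in $\X$ belong only to the blocks that can act
on it in Step~5. So the additional terms are summed exactly as in (iv).
Therefore
$\|\tilde e_n-e_n\|\le\sqrt2\,\|\tilde e_n-e_n\|_\V=O(1/j_0)$, and the second
assertion follows.
\end{proof}

Constant parameters satisfy \eqref{eq:slow}, and so does $\alpha_n=n^{-s}$
with $s>0$. On the following scale, the two theorems give the exact threshold.

\begin{corollary}
Let $\alpha_n=\exp(-n^\theta)$ with $\theta>0$. The method converges for every
$K$, $\V$, $y\in K\V$ and every sequence $\{r_n\}$ satisfying \eqref{eq:C} if
and only if $\theta\ge1$.
\end{corollary}
\begin{proof}
If $\theta\ge1$, then $\alpha_{n+1}\le\alpha_n/e$, and
Theorem~\ref{thm:conv}(c) applies. Let $\theta<1$. For
$n-n^{1-\theta}/2\le k\le n$ we have $n^\theta-k^\theta\le1$, and hence
$\alpha_n\beta_n\ge n^{1-\theta}/(2e)$. Since
$\log\beta_n\le n^\theta+\log n$, condition \eqref{eq:slow} holds for every
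$\eta\in(0,(1-\theta)/\theta)$.
\end{proof}

\begin{remark}
We do not classify the sequences for which $\alpha_n\beta_n$ is unbounded but
\eqref{eq:slow} fails for every $\eta$. By Theorem~\ref{thm:conv}(d), the
operator $L$ in Theorem~\ref{thm:div} is necessarily unbounded.
\end{remark}

%-------------------------------------------------------------
\section{Rates and saturation results}\label{sec:sat}
%-------------------------------------------------------------
In this section $\V=V$ is a closed subspace. Without the constraint, the
weighted method with exponent $r$ attains the optimal order
$\delta^{\nu/(\nu+1)}$ for $\nu\le r+1$ \cite{GKRR,BBDS}. With the constraint,
$r=1$ becomes a critical value.

\begin{proposition}\label{prop:upper}
Let $r_n=r\ge0$ for all $n$, and put $p=r+1$. If $0<\nu\le p/2$ and
$x^\dag\in V\cap\X_{\nu,\rho}$, then
\[
\|x^\dag-x_n^\delta\|\le\rho\,\beta_n^{-\nu/p}
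+\delta\,\beta_n^{\max\{1/p,\,1/2\}}.
\]
If moreover $\beta_n\to\infty$ and $\alpha_n^{-1}\le c\beta_{n-1}$ for
$n\ge2$, then an a-priori stopping rule gives the error
$O(\delta^{\nu/(\nu+1)})$ for $r\le1$, and $O(\delta^{2\nu/(2\nu+r+1)})$ for
$r>1$.
\end{proposition}
\begin{proof}
Let $B=PA^p|_V$, $F_n(t)=1-\prod_{k\le n}(1+t/\alpha_k)^{-1}$ and
$h_n(t)=F_n(t)/t$. Then
\[
x^\dag-x_n^\delta=(I-F_n(B))PA^\nu\omega-h_n(B)PA^rU^*(y^\delta-y),
\]
where $\|\omega\|\le\rho$. Hansen's inequality \cite{Ha} states that
$PS^\gamma P\le(PSP)^\gamma$ for $S\ge0$ and $0<\gamma\le1$. With $S=A^p$ it
gives
\[
\|A^sz\|\le\|B^{s/p}z\|,\qquad z\in V,\quad0\le s\le p/2,
\]
the case $s=0$ being trivial. We apply this to the adjoints of the two
operators in the error formula. Since $1-F_n(t)\le(1+\beta_nt)^{-1}$, the
choice $s=\nu$ bounds the first term by $\rho\beta_n^{-\nu/p}$. For the second
term take $s=\min\{r,p/2\}$, so that $\|A^rz\|\le\|A^sz\|$. From
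$F_n(t)\le\min\{1,\beta_nt\}$ we get $t^{s/p}h_n(t)\le\beta_n^{1-s/p}$, and
$1-s/p=\max\{1/p,1/2\}$.

Under the additional assumptions, $\beta_n/\beta_{n-1}$ is bounded. We can
therefore choose $n$ so that the two terms have the same order.
\end{proof}

The loss for $r>1$ is real. It cannot be removed by varying the parameters or
the exponents above that level, or by any stopping rule.

\begin{theorem}\label{thm:lower}
Let $\{\alpha_n\}$ be any sequence of positive numbers. In each of the
following cases there are an injective compact $K$ with $\|K\|\le1$, a closed
subspace $V$, a solution $x^\dag\in V$, and data $y^{\delta_j}$ with
$\delta_j\to0$, that have the stated property as $j\to\infty$.
\begin{itemize}
\item[(1)] If $\nu>0$ and $r_n\ge r>1$ for all large $n$, then
$x^\dag\in\X_\nu$ and
\[
\inf_n\|x^\dag-x_n^{\delta_j}\|\ge\delta_j^{\frac{2\nu}{2\nu+r+1}+o(1)} .
\]
\item[(2)] If $r_n\to\infty$, then $x^\dag\in\bigcap_{\nu>0}\X_\nu$ and
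\[
\inf_n\|x^\dag-x_n^{\delta_j}\|\ge\delta_j^{\,o(1)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $j\ge j_0\ge2$ we choose $n_j$, $R_j$ and $\nu_j$ such that
\[
\beta_{n_j}e^{-j}\le\tfrac12,\qquad p_n\ge R_j\quad\text{for }n>n_j .
\]
In case (1), take $n_j$ constant, $R_j=r+1$ and $\nu_j=\nu$. In case (2), let
$n_j\to\infty$ slowly enough, and take $R_j=\inf_{n>n_j}p_n\to\infty$ and
$\nu_j=\sqrt{R_j}$. Put
\[
\sigma_j=e^{-j},\qquad s_j=1/j,\qquad t_j=(\sigma_j/s_j)^{R_j/2}<1 .
\]
Let $\X=\Y$ have an orthonormal basis $\{a_j,v_j,f_j\}_{j\ge j_0}$, and define
\[
Ka_j=\sigma_ja_j,\qquad Kv_j=s_jv_j,\qquad Kf_j=t_j^2s_jf_j .
\]
Let $V$ be the closed span of the vectors $a_j$ and
$z_j=t_jv_j+(1-t_j^2)^{1/2}f_j$. With $\gamma_j=\sigma_j^{\nu_j}/(2j)$, set
\[
x^\dag=\sum_j2\gamma_ja_j,\qquad\delta_j=2t_js_j\gamma_j,\qquad
y^{\delta_j}=Kx^\dag+\delta_jv_j .
\]
Then $x^\dag$ has the required smoothness.

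All the operators $C_n$ are diagonal in the basis $\{a_j,z_j\}$ of $V$. Fix
$j$. We have $C_na_j=g_n(\sigma_j)a_j$ and $C_nz_j=c_nz_j$, where
\[
t_j^2g_n(s_j)\le c_n\le2t_j^2g_n(s_j)
\]
because $p_n\ge1$. For $n>n_j$, the choice of $t_j$ gives
$c_n\ge g_n(\sigma_j)$. Let
\[
\pi_n=\prod_{n_j<k\le n}(1+g_k(\sigma_j))^{-1},
\]
an empty product being $1$. Since
$\prod_{k\le n_j}(1+g_k(\sigma_j))^{-1}\ge1-\beta_{n_j}\sigma_j\ge\frac12$,
we have
\[
\langle x^\dag-x_n^{\delta_j},a_j\rangle
=2\gamma_j\prod_{k\le n}(1+g_k(\sigma_j))^{-1}\ge\gamma_j\pi_n .
\]
On the other hand, $\zeta_n=\langle x_n^{\delta_j},z_j\rangle$ satisfies
\[
(1+c_n)\zeta_n=\zeta_{n-1}+\delta_jt_jg_n(s_j)/s_j
\ge\zeta_{n-1}+c_n\gamma_j .
\]
Therefore
$\zeta_n\ge\gamma_j\big(1-\prod_{k\le n}(1+c_k)^{-1}\big)\ge\gamma_j(1-\pi_n)$.
As $x^\dag\perp z_j$, the error is at least $\gamma_j/2$ for every $n$.
Finally,
\[
\frac{\log(\gamma_j/2)}{\log\delta_j}
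=\frac{\nu_jj+O(\log j)}{\nu_jj+\frac12R_j(j-\log j)+O(\log j)} .
\]
This tends to $2\nu/(2\nu+r+1)$ in case (1) and to $0$ in case (2).
\end{proof}

The choice $\alpha_n=1/n!$, $r_n=n/10$ performs well without constraints in
\cite[Section 8]{BBDS}. It satisfies \eqref{eq:C}, so by
Theorem~\ref{thm:conv} it converges under every linear constraint. By
Theorem~\ref{thm:lower}, however, there is a constrained problem with an
infinitely smooth solution on which it has no H\"older rate.

%-------------------------------------------------------------
%-------------------------------------------------------------
\section*{Appendix A}
%-------------------------------------------------------------
As in \cite{P,KM,KP}, we project successively onto lines that divide a right
angle into small parts. To obtain $2^k$ lines from only $2k+1$ subspaces, we
encode the angle in binary by means of auxiliary variables. This device is
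suggested by the polyhedral approximation of the disc in \cite{BN}.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $\epsilon=N^{-3}$ and $\phi=\pi/(2(N-1))$. Let $E=\mathbb C^{k+1}$,
regarded as a real space with
\[
\|z\|^2=|z_0|^2+\epsilon^2\sum_{l=1}^k|z_l|^2 .
\]
The $m$ projectors are those onto the real subspaces
\begin{gather*}
M_*=\{z:z_k\in\R\},\\
M_{l,b}=\{z:z_l=e^{-\mathrm ib2^{l-1}\phi}z_{l-1}\},
\qquad1\le l\le k,\quad b\in\{0,1\}.
\end{gather*}
For $0\le n<N$ put $u_n=(e^{\mathrm in\phi},0,\dots,0)$, and let $P_n$ be the
orthogonal projector onto $\R u_n$. Take $f=u_0$ and $f'=u_{N-1}$, which are
orthonormal. Then $P_{N-1}\cdots P_1f=(\cos\phi)^{N-1}f'$, so
\[
\|P_{N-1}\cdots P_1f-f'\|\le(N-1)\phi^2/2\le3/N .
\]
It remains to approximate each $P_n$ by a word.

Write $n=\sum_{l=1}^kb_l2^{l-1}$ in binary. The intersection $\ell$ of
$M_*,M_{1,b_1},\dots,M_{k,b_k}$ is a line. It is spanned by a vector with
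$z_0=e^{\mathrm in\phi}$ and $|z_l|=1$ for all $l$. Hence its projector
$P_\ell$ satisfies
\[
\|P_\ell-P_n\|\le\epsilon\sqrt k\le N^{-2}.
\]
Let $\Gamma$ be the product of the projectors onto these $k+1$ subspaces. It
is the identity on $\ell$ and leaves $\ell^\perp$ invariant.

Let $z\perp\ell$ be a unit vector, and put
$\kappa=(1-\|\Gamma z\|^2)^{1/2}$. By Pythagoras' theorem, each factor of
$\Gamma$ moves the current vector by at most $\kappa$. So $z$ lies within
$(k+1)\kappa\le N\kappa$ of each of the $k+1$ subspaces. Every coordinate
satisfies $|z'_l|\le N^3\|z'\|$ for $z'\in E$, and therefore
\[
|\operatorname{Im}z_k|\le N^4\kappa,\qquad
|z_l-e^{-\mathrm ib_l2^{l-1}\phi}z_{l-1}|\le2N^4\kappa .
\]
Let $v\in\ell$ be the vector with $v_k=\operatorname{Re}z_k$. Going backwards
from $l=k$, we find $|z_l-v_l|\le(2k+1)N^4\kappa\le2N^5\kappa$ for all $l$.
Thus
\[
1\le\|z-v\|\le4N^5\kappa,\qquad\text{that is,}\qquad
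\|\Gamma z\|^2\le1-\frac1{16N^{10}} .
\]
For $s=64N^{11}$ this gives $\|\Gamma^s-P_\ell\|\le e^{-2N}\le N^{-2}$, and so
$\|\Gamma^s-P_n\|\le2N^{-2}$.

Replacing each of $P_1,\dots,P_{N-1}$ by the corresponding $\Gamma^s$ changes
their product by at most $2/N$. The resulting word has length
$(N-1)(k+1)s\le64N^{13}$.
\end{proof}

\end{document}
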